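# Towards a Short Analysis of Peer-to-peer Clustered Federated Learning: An Exact Error Identity for Adaptive Neighbor Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In peer-to-peer clustered federated learning, a client must find the peers that share its data distribution while it trains. Li et al. proposed the algorithm PANM for this task, and their main theorem bounds the distance from a client's model to its cluster optimum after $T$ rounds. Their proof combines a recursion for neighbor purity with a recursion for the optimization error. We show that neither is needed. Under the theorem's hypotheses, the error is exactly a rescaled average of gradients at the optimum, and one mean and variance computation bounds it. The theorem as printed is false for some parameters, even in expectation, so we prove a corrected bound that holds for all parameters. When the smoothness constant is at least one, this bound gives the printed inequality, in expectation and with its constants unchanged, for exactly those network parameters at which it is valid.

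## 1 Introduction

Federated learning (FL) lets clients train models together without pooling their data. When the clients form clusters with different distributions, averaging within a cluster reduces variance, while averaging across clusters adds bias. PANM, introduced by Li et al. [1], looks for useful partners through peer-to-peer (P2P) communication. In its first stage, a client repeatedly samples $l$ candidates and keeps the $k$ most similar peers among the candidates and its current neighbors.

The main guarantee for PANM is [1, Theorem 3]. Its proof derives a convolution formula for neighbor purity. It then splits a gradient step into population and noise terms for true and false neighbors, estimates each term, and unrolls the resulting recursion. In the last step, the fraction of false neighbors is assumed to vanish after the first round.

Our starting point is that the theorem takes the strong convexity constant $\mu$ equal to the smoothness constant $L$, with learning rate $1/L$. All losses are then quadratics with the same Hessian, and one gradient step forgets its starting point. Only the last neighbor list matters.

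This paper makes three contributions.

- We prove a corrected main theorem (Theorem 3) from one exact identity. The whole proof is Appendix B.2, and it uses no other theorem of this paper or of [1].
- We show that a correction is unavoidable. For $L\ge1$, we give a necessary and sufficient condition for the printed bound to hold in expectation on all instances.
- We give short replacements for the two supporting theorems of [1]. They provide the exact exponential rate of neighbor purification and a sharper one-round bound for all $\mu\le L$.

Section 2 discusses earlier work, and Section 3 fixes the model and recalls the printed claim. Section 4 states the results, and Section 5 gives the counterexamples. Sections 6 and 7 discuss scope and conclude. Proofs are in the appendices.

## 2 Related Works

**Clustered Federated Learning.** Ghosh et al. [2] analyze the server-based algorithm IFCA by iterating a one-round contraction, with fresh samples in each round. The analysis in [1] is modeled on theirs. Later guarantees, such as [3] and [4], concern other algorithms.

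**Peer-to-peer Federated Learning.** PENS [5] selects the best peers from a new sample in each round, whereas PANM also lets the previous neighbors compete. The closest work to ours is [1], from which we take the algorithm and the model. We know of no other proof or correction of its main theorem.

**Sources of the Techniques.** Our tools are standard. Chayti et al. [6] give a bias–variance analysis of gradient averaging for a single client and specialize it to mean estimation. Asadi et al. [7] study mean estimation when the similar peers must be discovered. Measuring gradient noise only at the optimum is familiar from stochastic optimization [8], [9]. Counting distinct sampled peers is the collector's problem with group drawings [10], and the convexity fact in Appendix B.1 is textbook material [11]. What we add is the reduction of the PANM theorem to mean estimation and the determination of its range of validity.

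## 3 Problem Formulation

There are $n$ clients in $r\ge2$ clusters. A client $p$ in cluster $c$ holds $d$ samples from a distribution $\mathcal D^c$, and all samples are independent. Its loss $F_p(\mathbf w)$ is the average of a differentiable loss $f(\mathbf w,\xi)$ over its samples. The population loss $F^c(\mathbf w)=\mathbb E_{\xi\sim\mathcal D^c}f(\mathbf w,\xi)$ has minimizer $\mathbf w_c^*$.

Fix a client $i$ in a cluster $j$ of size $a$, and write $\mathbf w^*=\mathbf w_j^*$. The other $a-1$ members of this cluster are the *true* peers. The remaining clients are *false* peers.

Let $1\le k<l\le n-1$ and $\mathrm N^0=\emptyset$. In round $t\ge1$, client $i$ draws a uniform $l$-subset $\mathrm C^t$ of the other clients, independently of the data and of earlier rounds. Its neighbor list $\mathrm N^t$ consists of the $k$ members of $\mathrm C^t\cup\mathrm N^{t-1}$ with the highest similarity scores. Ties are broken without reference to the data. The update analyzed in [1, Appendix B] is

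$$
\mathbf w^t=\mathbf w^{t-1}-\frac{\eta}{k}\sum_{p\in\mathrm N^t}\nabla F_p(\mathbf w^{t-1}). \tag{1}
$$

Section 6 covers the protocol in which each peer trains from its own model.

**Table 1.** Further notation.

| Notation | Meaning |
|---|---|
| $\delta_0$ | Initial error $\Vert\mathbf w^0-\mathbf w^*\Vert$ |
| $\Delta$ | Heterogeneity $\max_{c,c'}\Vert\mathbf w_c^*-\mathbf w_{c'}^*\Vert$ |
| $\epsilon_t$ | Fraction of false peers in $\mathrm N^t$ |
| $R$ | Probability that $\mathrm C^1$ contains at least $k$ true peers, written $\mathrm R(k)$ in [1] |

For $x\in[0,1)$, put

$$
B_T(x)=\frac1{2^{T-1}}\left[\frac{1+3x}{2}\delta_0+x\Delta+\frac{v}{\sqrt{dk(1-x)}}+\frac vL\sqrt{\frac{rx}{kd}}\right]+\sum_{t=0}^{T-2}\frac1{2^t}\frac v{\sqrt{dk}},
$$

where $L$ and $v$ are as in Assumptions 2 and 3 below. For $\mu=L$ and $\eta=1/L$, Theorem 3 of [1] claims that

$$
\|\mathbf w^T-\mathbf w^*\|\le B_T(R). \tag{2}
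$$

The left side is random, and the proof in [1] controls the noise only in expectation. We therefore read (2) in expectation. Our counterexamples to this reading also refute the almost sure reading.

## 4 Theoretical Analysis

**Purity of the Neighbor List.** We use the separation hypothesis of [1].

**Assumption 1 (Separation).** In every round, each true peer has a higher score than each false peer.

**Theorem 1 (Exact Rate of Purification).** *Let Assumption 1 hold, and let $X_T$ be the number of distinct true peers in $\mathrm C^1\cup\dots\cup\mathrm C^T$. Then $\epsilon_T=\max\{0,1-X_T/k\}$. If $k<a$, then*

$$
\frac{q^T}{k}\le\mathbb E\epsilon_T\le\binom{a-1}{k-1}q^T,
\qquad q=\binom{n-1-a+k}{l}\Big/\binom{n-1}{l}. \tag{3}
$$

Thus $\epsilon_T$ never increases, and its law depends only on $n,a,l,k,T$. The convolution in [1, Theorem 1] adds the numbers of true peers drawn in different rounds, so it counts a peer again each time that peer is redrawn. Using $X_T$ avoids this.

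**Distance to the Cluster Optimum.** The next two assumptions are also those of [1].

**Assumption 2 (Strong Convexity and Smoothness).** There are constants $0<\mu\le L$ such that every client loss and every population loss $F$ satisfies, for all $\mathbf w,\mathbf y$,

$$
\frac\mu2\|\mathbf y-\mathbf w\|^2\le F(\mathbf y)-F(\mathbf w)-\langle\nabla F(\mathbf w),\mathbf y-\mathbf w\rangle\le\frac L2\|\mathbf y-\mathbf w\|^2 .
$$

**Assumption 3 (Gradient Variance).** For all $\mathbf w$ and $c$, and for $\xi\sim\mathcal D^c$, the vector $\nabla f(\mathbf w,\xi)$ has mean $\nabla F^c(\mathbf w)$ and variance $\mathbb E\|\nabla f(\mathbf w,\xi)-\nabla F^c(\mathbf w)\|^2\le v^2$.

We replace the Gaussian mixture assumption of [1] with the following one.

**Assumption 4 (Independent Selection).** For each $t$, the list $\mathrm N^t$ is independent of the clients' samples.

The proof in [1] uses such independence tacitly when it computes the variance of a sum over selected neighbors. Assumption 4 also follows from the Gaussian assumption taken literally, which gives the true scores one Gaussian law and the false scores another. Indeed, the scores in [1] are convex combinations of cosines or reciprocals of positive losses, so they are bounded below. Both Gaussians must then have variance zero, and the lists depend only on the candidates and the tie-breaking.

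**Theorem 2 (One Communication Round).** *Let Assumptions 2–4 hold and $0<\eta\le1/L$. Put $\mathbf g^t=\frac1k\sum_{p\in\mathrm N^t}\nabla F_p(\mathbf w^*)$. Then*

$$
\|\mathbf w^t-\mathbf w^*\|\le(1-\eta\mu)\|\mathbf w^{t-1}-\mathbf w^*\|+\eta\|\mathbf g^t\|,
\qquad
\mathbb E\big[\|\mathbf g^t\|\,\big|\,\mathrm N^t\big]\le L\Delta\epsilon_t+\frac v{\sqrt{dk}}. \tag{4}
$$

**Remark 1.** Theorem 2 of [1] has contraction factor $1-\frac{\eta\mu L(1-\epsilon)}{\mu+L}+\eta L\epsilon$, bias $\eta L\Delta\epsilon$, and noise $\frac{v}{\sqrt{dk(1-\epsilon)}}+\eta v\sqrt{\frac{r\epsilon}{kd}}$. In (4), the factor is smaller, the bias is the same, and the noise is no larger when $\eta\le1$. False neighbors shift the target of a step but do not weaken its contraction.

We now state the main result.

**Theorem 3 (First Stage of PANM).** *Let Assumptions 1–4 hold with $\mu=L$ and $\eta=1/L$, and let $T\ge1$.*

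*(a) We have*

$$
\mathbb E\big[\|\mathbf w^T-\mathbf w^*\|\,\big|\,\mathrm N^T\big]\le\Delta\epsilon_T+\frac{v}{L\sqrt{dk}}, \tag{5}
$$

*and*

$$
\mathbb E\|\mathbf w^T-\mathbf w^*\|\le\Delta(1-R)^T+\frac{v}{L\sqrt{dk}}. \tag{6}
$$

*(b) Let $L\ge1$ and $x\in[0,1)$. Then $\mathbb E\|\mathbf w^T-\mathbf w^*\|\le B_T(x)$ whenever*

$$
\mathbb E\epsilon_T\le 2^{1-T}x. \tag{7}
$$

*In particular, if $1/2\le R<1$, the printed bound (2) holds in expectation for every $T$.*

Part (a) has no dependence on $\delta_0$ or $r$. The condition on $R$ in part (b) covers the two-cluster setting $(n,a,l,k)=(100,50,10,5)$ of [1], where $R\approx0.62$. At $R=1$, the printed expression is undefined and (6) still applies.

**Remark 2.** The proof in [1] takes the error rate to be $R$ in the first round and $0$ afterwards. Lists with these error rates satisfy (7) with $x=R$. Our proofs of (5) and of the sufficiency of (7) apply to any data-independent lists, so they also give (2) under this idealization, for $L\ge1$ and every $R<1$.

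## 5 Examples and Sharpness

All examples have $d=1$, $\eta=1/L$, and $f(\mathbf w,\xi)=1+\frac L2\|\mathbf w-\xi\|^2$. One local step takes client $p$ to its sample $\xi_p$, so $\mathbf w^T$ is the average of the $\xi_p$ over $\mathrm N^T$. Unless stated otherwise, we use the loss-based score of [1], which is $1/f(\xi_p,\xi_i)$.

### 5.1 Condition (7) Is Necessary

Take any network parameters and any $L$. Let $\xi=0$ in cluster $j$ and $\xi=1$ in all other clusters, and start from $\mathbf w^0=0$. Assumptions 1–4 hold with $v=\delta_0=0$ and $\Delta=1$. The error equals $\epsilon_T$, and $B_T(x)=2^{1-T}x$.

Hence (5) is an equality here. Since the law of $\epsilon_T$ depends only on the network parameters and $T$, we conclude that **for $L\ge1$, the bound $B_T(x)$ holds in expectation on all instances satisfying Assumptions 1–4 if and only if (7) holds.**

### 5.2 The Printed Bound Can Fail in Every Round

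Take $L=1$ and four clusters of equal size. In cluster $c$, let $\xi$ be the standard basis vector $\mathbf e_c\in\mathbb R^4$, and start from $\mathbf w^0=\mathbf e_j$. Every client gives score $1$ to its true peers and $1/2$ to its false peers. All hypotheses of [1] hold, with Gaussians of variance zero. We have $v=\delta_0=0$ and $\Delta=\sqrt2$.

For $(n,a,l,k)=(8,2,2,1)$, we have $R=2/7$. The error is $\sqrt2$ until the only true peer is drawn and $0$ afterwards. For every $T\ge1$,

$$
\mathbb E\|\mathbf w^T-\mathbf w^*\|=\sqrt2\,(5/7)^T>\sqrt2\,(2/7)\,2^{1-T}=B_T(R).
$$

Replacing $R$ by another constant does not repair the bound for large $T$.

The bound also fails for the four-cluster parameters $(100,25,10,5)$ used in [1]. The $j$-th coordinate shows that the first-round error is at least $\epsilon_1$, and

$$
\mathbb E\epsilon_1\ge1-\mathbb EX_1/5=51/99>1/2.
$$

A union bound gives $R\le\binom{10}5(24/99)^5<1/4$, so $B_1(R)=\sqrt2R<1/2$.

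### 5.3 The Factor $1/L$ Is Needed

Take two clusters, $(n,a,l,k)=(6,3,2,1)$, and $\mathbf w^0=0$. Let $\xi$ be uniform on $\{1,3\}$ in cluster $j$ and on $\{-1,-3\}$ in the other cluster. Use the cosine of accumulated updates, which is the gradient-based score of [1] with $\alpha=0$. It equals $1$ within clusters and $-1$ across them.

All hypotheses of [1] hold, with $v=L$ and $R=7/10$. Since $\mathbf w^*=2$, the error is always at least $1$. But $B_T(R)\to2L$, so (2) fails for large $T$ when $L<1/2$. The cause is a factor $\eta$ dropped from the estimate of $T_{12}$ in [1, Appendix B].

### 5.4 Assumption 4 Cannot Be Dropped

Take two clusters, $(n,a,l,k)=(100,50,26,25)$, and $L=1$. Let $\xi$ be uniform on $\{-1,1\}$ in cluster $j$ and equal to $10$ in the other cluster. Assumptions 1–3 hold with $v=1$ and $\mathbf w^*=0$.

The peers with $\xi_p=\xi_i$ have the highest score. With probability $1/2$, at least 25 of the 49 true peers are of this kind. On that event, the list almost surely ends up containing only such peers, and the error is then $1$. By Fatou's lemma, the expected error has lower limit at least $1/2$, whereas $B_T(R)\to2/5$.

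## 6 Discussion on the Scope of the Result

**The Full P2P Protocol.** Update (1) is a simplification made in [1], in which all neighbors start from client $i$'s model. Theorem 3 does not need it. By identity (8) in Appendix B.2, any positive number of full-gradient steps takes client $p$ to $\mathbf w^*-\nabla F_p(\mathbf w^*)/L$, wherever it starts. Averaging the neighbors' own trained models therefore gives the same iterate as (1). If client $i$ includes itself in the average, the same proof improves the right side of (5) to

$$
\frac{k}{k+1}\Delta\epsilon_T+\frac{v}{L\sqrt{d(k+1)}}.
$$

**Limitations.** We do not prove (2) for all parameters, because it is false. For $L<1$, part (a) remains valid, and part (b) holds with $v$ replaced by $v/L$ in $B_T$. We do not determine when the unmodified expression holds in that range. Like [1], we assume that the scores separate the clusters. Assumption 4 is also a real restriction when scores and gradients are computed from the same data.

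## 7 Conclusion

Under the hypotheses of its main theorem, the first stage of PANM estimates a mean from the current neighbor list. The bias is at most $\Delta\epsilon_T$, and the standard deviation is at most $v/(L\sqrt{dk})$. This gives a proof without an error recursion. It also shows that the convergence rate is set by the discovery of true peers, whose exact exponential rate is the number $q$ in (3).

## Appendix A: Proof of Theorem 1

We show by induction that $\mathrm N^t$ contains exactly $\min\{k,X_t\}$ true peers. This holds at $t=0$, with $X_0=0$. If $X_{t-1}\ge k$, then $\mathrm N^{t-1}$ contains $k$ true peers, and by Assumption 1 so does $\mathrm N^t$. Otherwise, $\mathrm N^{t-1}$ contains every true peer drawn so far. The pool $\mathrm C^t\cup\mathrm N^{t-1}$ then has exactly $X_t$ true peers, of which $\min\{k,X_t\}$ are selected.

Now let $k<a$. We have $\epsilon_T>0$ exactly when some set of $a-k$ true peers is missed in all $T$ rounds. There are $\binom{a-1}{k-1}$ such sets, and each is missed with probability $q^T$. Hence

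$$
q^T\le\Pr(\epsilon_T>0)\le\binom{a-1}{k-1}q^T.
$$

A nonzero $\epsilon_T$ lies in $[1/k,1]$, which gives (3). ∎

## Appendix B: Proofs of Theorems 2 and 3

### B.1 Proof of Theorem 2

We first recall a standard fact [11] and its proof. Let $\varphi$ be differentiable, and suppose that for all $\mathbf y,\mathbf w$,

$$
0\le D(\mathbf y,\mathbf w):=\varphi(\mathbf y)-\varphi(\mathbf w)-\langle\nabla\varphi(\mathbf w),\mathbf y-\mathbf w\rangle\le\tfrac\beta2\|\mathbf y-\mathbf w\|^2 .
$$

Then $\nabla\varphi$ is $\beta$-Lipschitz. To see this for $\beta>0$, put $\mathbf u=\nabla\varphi(\mathbf y)-\nabla\varphi(\mathbf w)$ and $\mathbf z=\mathbf y-\mathbf u/\beta$. Then

$$
0\le D(\mathbf z,\mathbf w)=D(\mathbf z,\mathbf y)+D(\mathbf y,\mathbf w)-\frac{\|\mathbf u\|^2}{\beta}\le\frac\beta2\|\mathbf y-\mathbf w\|^2-\frac{\|\mathbf u\|^2}{2\beta}.
$$

The case $\beta=0$ follows by letting $\beta\downarrow0$.

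By Assumption 2 and $\eta\le1/L$, the fact applies to $\varphi(\mathbf w)=\frac12\|\mathbf w\|^2-\frac\eta k\sum_{p\in\mathrm N^t}F_p(\mathbf w)$ with $\beta=1-\eta\mu$. Since $\nabla\varphi(\mathbf w^{t-1})=\mathbf w^t$ and $\nabla\varphi(\mathbf w^*)=\mathbf w^*-\eta\mathbf g^t$, the first inequality in (4) follows.

Applied to $F^c$, the fact gives $\|\nabla F^c(\mathbf w^*)\|\le L\|\mathbf w^*-\mathbf w_c^*\|$. Given $\mathrm N^t$, the vector $\mathbf g^t$ is an average of $dk$ independent sample gradients. Its mean therefore has norm at most $L\Delta\epsilon_t$, and its variance is at most $v^2/(dk)$. The triangle and Cauchy–Schwarz inequalities give the second inequality in (4). ∎

### B.2 Proof of Theorem 3

**(a)** Since $\mu=L$, Assumption 2 is the equality

$$
F(\mathbf y)=F(\mathbf w)+\langle\nabla F(\mathbf w),\mathbf y-\mathbf w\rangle+\tfrac L2\|\mathbf y-\mathbf w\|^2.
$$

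Differentiating in $\mathbf y$ at $\mathbf w^*$ gives

$$
\nabla F(\mathbf w^*)=\nabla F(\mathbf w)+L(\mathbf w^*-\mathbf w). \tag{8}
$$

Substitute (8) into (1), with $F=F_p$ and $\mathbf w=\mathbf w^{T-1}$. The previous iterate cancels:

$$
\mathbf w^T-\mathbf w^*=-\frac1{kL}\sum_{p\in\mathrm N^T}\nabla F_p(\mathbf w^*). \tag{9}
$$

Condition on $\mathrm N^T$. By Assumptions 3 and 4, the right side of (9) is an average of $dk$ independent vectors $-\nabla f(\mathbf w^*,\xi)/L$, each of variance at most $v^2/L^2$. By (8) with $F=F^c$ and $\mathbf w=\mathbf w_c^*$, a vector from cluster $c$ has mean $\mathbf w_c^*-\mathbf w^*$. This mean is zero for a true peer and has norm at most $\Delta$ for a false peer. The inequality

$$
\mathbb E\|Y\|\le\|\mathbb EY\|+\big(\mathbb E\|Y-\mathbb EY\|^2\big)^{1/2}
$$

now gives (5).

Once a candidate set contains $k$ true peers, Assumption 1 forces that round's list and all later lists to contain only true peers. The candidate sets are independent, so $\mathbb E\epsilon_T\le\Pr(\epsilon_T>0)\le(1-R)^T$. Taking expectations in (5) gives (6).

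**(b)** Discarding nonnegative terms shows that $B_T(x)\ge2^{1-T}x\Delta+v/\sqrt{dk}$. The last term comes from the bracket when $T=1$ and from the sum when $T\ge2$. For $L\ge1$, the claim therefore follows from (5) and (7). Finally, if $R\ge1/2$, then $(1-R)^T\le2^{1-T}R$, so (7) holds with $x=R$. ∎
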